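# Exponential worst-case behavior of a primal-dual $l_2$ barrier penalty method on linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point method of Yamashita and Yabe applies Newton's method to the shifted barrier KKT conditions. We show that it is not a polynomial algorithm for linear programming, and that no change of merit function can make it one. On a nondegenerate linear program with $2d$ variables and $O(d^2)$ bits, reducing the barrier parameter once, by a fixed factor or more, takes $\Omega(2^d)$ Newton steps, even from an exactly centered point. We assume a common step size for the primal and dual variables, a fixed fraction-to-the-boundary rule, a nonincreasing barrier parameter, and bounded positive semidefinite Hessian approximations. The iterates are not required to stay near any path. For shifted methods that keep the complementarity gap within a constant factor of its initial value, the worst-case number of steps grows linearly, up to a logarithmic factor, in the norm $Y$ of the optimal multiplier. If the barrier parameter may be raised temporarily, $O(\sqrt n\log(2+Y))$ steps suffice for a fixed reduction from a centered point, on every solvable convex quadratic program.

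## 1 Introduction

We study how many Newton steps a primal-dual method designed for nonlinear optimization needs on the problem

$$(1)\qquad \text{minimize}\quad \tfrac12x^tQx+c^tx,\qquad \text{subject to}\quad Ax=b,\quad x\ge0,$$

where $x\in\mathbf R^n$, $A$ is an $m\times n$ matrix, and $Q$ is symmetric and positive semidefinite. All our lower bounds have $Q=0$.

Write $w=(x,y,z)$ and $\nabla_xL(w)=Qx+c-A^ty-z$. For $\mu>0$, the $l_2$ barrier penalty function of Fiacco and McCormick [5] is

$$F_0(x,\mu)=\tfrac12x^tQx+c^tx-\mu\sum_{a=1}^n\log x_a+\frac1{2\mu}\|Ax-b\|^2 .$$

Its minimizer is characterized by $x>0$, $z>0$ and

$$(2)\qquad r(w,\mu)\equiv\begin{pmatrix}\nabla_xL(w)\\ Ax-b+\mu y\\ Xz-\mu e\end{pmatrix}=0,$$

where $X=\operatorname{diag}(x)$ and $e$ is the vector of ones. Yamashita and Yabe [18] call (2) the shifted barrier KKT (SBKKT) conditions. For each member $\mu$ of a decreasing sequence, their Algorithm IP finds a point with

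$$(3)\qquad \|r(w,\mu)\|\le M_c\mu .$$

Its inner iteration, Algorithm LS, is Newton's method with a line search on a primal-dual merit function. Global and superlinear convergence are proved in [18] under boundedness and regularity assumptions. Forsgren and Gill [6] use the same conditions with another merit function, and a similar shift serves as a dual regularization in [7, 15].

The merit function of [18] resembles the potential functions of linear programming, so one may expect the method to be polynomial on (1). Several related methods are. Unshifted infeasible methods are polynomial if the starting point dominates a solution and the iterates stay in a suitable neighborhood (Zhang [20], Mizuno [12]). Pougkakiotis and Gondzio [15] prove a polynomial bound for a regularization tied to $\mu$, assuming among other things that a solution has moderate norm. See Hamad and Hinder [8] for recent guarantees for a specially designed line search barrier method.

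The known lower bounds do not settle the question. Those of Todd and Ye [16] and of Deza, Nematollahi and Terlaky [4] are polynomial in the size of the problem. Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [2] obtain bounds that are exponential in the dimension. However, their coefficients have exponentially many bits and their iterates must stay near the central path, so they exclude only strong polynomiality. The failure found by Wächter and Biegler [17] involves a nonconvex constraint.

Our main result, Theorem 2, is an exponential lower bound on linear programs of polynomial bit length. It holds for arbitrary step sizes in $(0,1]$, provided that they are common to all variables and obey a fixed fraction-to-the-boundary rule, and that the barrier parameter never increases. The exact hypotheses are in Assumption E. The theorem applies to the method of [18] with any merit function, and to the unshifted method started from $x=z=e$, $y=0$ (Corollary 1). To our knowledge, no lower bound superpolynomial in the input length was known for these methods.

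Theorems 1 and 3 locate the cause. The multipliers are assumed bounded in [18, Theorem 1]. We show that their size $Y$ enters the worst-case iteration count almost linearly if the complementarity gap is kept bounded, and only logarithmically if the gap may grow.

Several ingredients are known. Parametric linear programs and $l_1$ regularization paths can have exponentially many pieces (Murty [14], Mairal and Yu [10]). Our example uses the folding construction of Ben-Tal and Nemirovski [3], in the form that approximates a parabola (Yarotsky [19]). The observation that interior trajectories near the boundary can imitate pivoting goes back to Megiddo and Shub [11]. The upper bounds adapt the short-step analysis of Kojima, Mizuno and Yoshise [9] to a two-parameter family of centers, in the spirit of Mizuno, Todd and Ye [13].

The new difficulty is that a long Newton step can increase a product $x_az_a$ by a huge factor and so carry the iterate away from the boundary. Lemma 5 gives an invariant that limits this effect.

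Below, $\|\cdot\|$ is the Euclidean norm or its operator norm, $k$ counts Newton steps, and $Z=\operatorname{diag}(z)$.

## 2 Algorithm and a family of linear programs

### 2.1 Newton iteration

We analyze the following scheme. Its choices may depend in any way on the data and on earlier iterates.

**Algorithm N**

Step 0. (Initialize) Take $w_0$ with $x_0>0$ and $z_0>0$, and put $k=0$.

Step 1. (Choose parameters) Choose a barrier parameter $\mu_k>0$, a shift $\delta_k\ge0$, a multiplier estimate $\lambda_k\in\mathbf R^m$, and a symmetric positive semidefinite matrix $G_k$.

Step 2. (Compute direction) Solve

$$(4)\qquad \begin{pmatrix}G_k&-A^t&-I\\ A&\delta_kI&0\\ Z_k&0&X_k\end{pmatrix}\Delta w_k=-\begin{pmatrix}\nabla_xL(w_k)\\ Ax_k-b+\delta_k(y_k-\lambda_k)\\ X_kz_k-\mu_ke\end{pmatrix}.$$

Step 3. (Update variables) Choose $\alpha_k\in(0,1]$ such that $w_{k+1}=w_k+\alpha_k\Delta w_k$ has $x_{k+1}>0$ and $z_{k+1}>0$. Increase $k$ by one and return to Step 1. □

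The matrix in (4) is nonsingular if $\delta_k>0$ or if $A$ has full row rank. The method of [18] has $\delta_k=\mu_k$ and $\lambda_k=0$. The unshifted method has $\delta_k=0$, and a proximal dual regularization has $\lambda_k=y_k$.

### 2.2 The linear programs

Let $d\ge7$, $n=2d$ and $h=2^{-d}$. There are two variables $x_{l+},x_{l-}$ for each *level* $l=1,\dots,d$. With $x_{(d+1)\pm}=0$, put

$$\beta(x)=x_{1+}-x_{1-},\qquad s_l(x)=x_{(l+1)+}-x_{(l+1)-}-x_{l+}-x_{l-}+2^{-l},$$

and let $\hat c_{l\pm}=2^{-l}$. For $\tau\ge1$, problem LP$(d,\tau)$ is

$$(5)\qquad \text{minimize}\quad\tau^2\big(\hat c^tx+\tfrac12\beta(x)\big),\qquad\text{subject to}\quad\tau\beta(x)=0,\quad\tau^2s(x)=0,\quad x\ge0 .$$

If $\tau\ge2^d$ is a power of two, the data are integers of total length $O(d\log\tau)$. Backward induction on $l$ gives

$$(6)\qquad \|x\|_\infty\le1+\|s(x)\|_1\qquad\text{for all }x\ge0 .$$

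Hence $F_0(\cdot,\mu)$ has compact level sets, and (2) has a unique solution for every $\mu>0$.

Let $H$ be the Jacobian matrix of $(\beta,s)$, and put $\varepsilon=\tau^{-2}$. We introduce scaled multipliers $v=(v_0,\dots,v_d)=(\psi,\tilde v)$ by

$$y=\big(\tau(\psi+\tfrac12),\ \tilde v\big),$$

and split $\lambda=(\lambda^{(0)},\tilde\lambda)$ in the same way as $y$. *In the lemmas and proofs for Theorems 1 and 2, $z$ stands for the scaled slack $\varepsilon z$.* The theorems, Assumption E and the residual $r$ refer to the original variables.

Define

$$\zeta(v)=\hat c-H^tv,\qquad\text{that is,}\qquad\zeta_{l\pm}(v)=2^{-l}+v_l\mp v_{l-1},$$

and let $p=z-\zeta(v)$ be the dual residual. Omit the subscript $k$, and put $\nu=\varepsilon\mu$ and $(\Delta\beta,\Delta s)=H\Delta x$. Then (4) becomes

$$(7)\qquad \Delta\beta+\delta\Delta\psi=\rho\equiv-\beta-\delta(\psi+\tfrac12)+\delta\lambda^{(0)}/\tau,$$

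$$(8)\qquad \Delta s+\delta\varepsilon\Delta\tilde v=-s-\delta\varepsilon(\tilde v-\tilde\lambda),$$

$$(9)\qquad H^t\Delta v+\Delta z-\varepsilon G\Delta x=-p,$$

$$(10)\qquad z_a\Delta x_a+x_a\Delta z_a=\nu-x_az_a\qquad\text{for every index }a .$$

We write $x(\alpha)=x+\alpha\Delta x$, and similarly for other quantities along the step. A superscript $+$ refers to the next iterate. Equation (10) implies

$$(11)\qquad z_ax_a(\alpha)+x_az_a(\alpha)=(2-\alpha)x_az_a+\alpha\nu .$$

We next describe the solutions of (5) when the value of $\beta$ is treated as a parameter. For $|\psi|\le1$, define $T(\psi)\in\mathbf R^{d+1}$ by

$$T_0(\psi)=\psi,\qquad T_l(\psi)=|T_{l-1}(\psi)|-2^{-l}.$$

Put $\hat z(\psi)=\zeta(T(\psi))$, so that $\hat z_{l\pm}=|T_{l-1}|\mp T_{l-1}\ge0$. For an integer $q$ with $|qh|<1$, let

$$B_q=\{a\mid\hat z_a(qh)=0\},\qquad I_q=[(q-1)h,(q+1)h].$$

For odd $q$, put $\hat x_{l\pm}(qh)=\max\{\pm T_{l-1}(qh),0\}$. Extend $\hat x$ by linear interpolation between these points. Finally, let $P(v)=\sum_{l=1}^d2^{-l}v_l$.

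**Lemma 1** *(i) We have $|T_l|\le2^{-l}$ and $2P(T(\psi))=\psi^2-T_d(\psi)^2-\sum_{l=1}^d4^{-l}$.*

*(ii) The point $\hat x(\beta)$ has parameter value $\beta$ and satisfies $s=0$. For odd $q$, the map $T$ is affine on $I_q$, the set $B_q$ contains one index of each level, and $\hat z_a=0$ on $I_q$ for $a\in B_q$. The support of $\hat x(qh)$ is $B_q$, and its nonzero components lie in $[h,1]$.*

*(iii) For even $q$, the set $B_q=B_{q-1}\cup B_{q+1}$ has $d+1$ elements. The corresponding columns of $H$ form a nonsingular matrix whose inverse has entries in $[-1,1]$. Moreover, $\hat z_a(qh)\ge4h$ for $a\notin B_q$.*

*(iv) For odd $q$ with $|qh|\le7/8$, define the leaving index $i$ and the entering index $j$ by $B_{q-1}=B_q\cup\{i\}$ and $B_{q+1}=B_q\cup\{j\}$. If $\psi\in I_q$ and $\beta=(q+\xi)h$ with $|\xi|\le2$, then*

$$\hat z_i(\psi)=2(\psi-(q-1)h),\qquad\hat z_j(\psi)=4h-\hat z_i(\psi),$$

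$$\hat x_i(\beta)=\tfrac h2\max\{-\xi,0\},\qquad\hat x_j(\beta)=\tfrac h2\max\{\xi,0\},\qquad\min_{a\in B_q}\hat x_a(\beta)=\tfrac h2(2-|\xi|).$$

*Proof.* (i) The bound follows by induction. For the identity, sum the relations $(T_l+2^{-l})^2=T_{l-1}^2$.

(ii) For $l<d$ we have $T_l(\psi)\equiv\pm\psi$ modulo $2h$. Thus these functions have no zero in the interior of $I_q$, and every $T_l$ has slope $\pm1$ on $I_q$. At $qh$, the values $T_0,\dots,T_{d-1}$ are odd multiples of $h$. In particular $|T_{d-1}(qh)|=h$ and $T_d(qh)=0$. The assertions follow by substitution.

(iii) At $qh$ we have $T_{d-1}\in\{0,\pm2h\}$. The equality $|T_l|=2^{-l}$ holds exactly when $T_{l-1}=0$ or $|T_{l-1}|=2^{1-l}$. Since $|T_0|<1$, exactly one of $T_0,\dots,T_{d-1}$ vanishes at $qh$, say $T_{l-1}$. It changes sign there, and the others are nonzero multiples of $2h$. This proves the statements on $B_q$ and $\hat z$.

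If the components of $H^tv$ in $B_q$ are prescribed, the two equations of level $l$ give $v_{l-1}$ and $v_l$ with coefficients $\pm1/2$. The other levels then give the remaining components successively, with coefficients $\pm1$. This bounds the inverse.

(iv) The first four formulas follow from (iii) and the slopes $\pm1$. The minimum is at least $h(2-|\xi|)/2$ by (ii). This value is attained by the leaving index of $q+2$ if $\xi\ge0$, and by the entering index of $q-2$ if $\xi\le0$. □

By Lemma 1, LP$(d,\tau)$ has the unique, nondegenerate and strictly complementary solution $x^*=\hat x(0)$, $v^*=T(0)$. Its multiplier satisfies $\tau/2\le\|y^*\|\le\tau/2+1$. The point $x_{l\pm}=2^{-l-1}$ is strictly feasible.

For odd $q$, let $T^q$ be the affine map that agrees with $T$ on $I_q$. The equations of the indices in $B_q$, taken level by level, give

$$(12)\qquad \|v-T^q(\psi)\|_\infty\le\sum_{a\in B_q}z_a+\|p\|_1\qquad\text{whenever }z\ge0 .$$

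### 2.3 Points with a small complementarity gap

We write $f=O^*(g)$ if $\|f\|\le2^{c_0d}g$, and $f=\Omega^*(g)$ if $f\ge2^{-c_0d}g$, where $c_0$ is an absolute constant.

**Lemma 2** *Let $(x,v,z)$ satisfy $x\ge0$, $z\ge0$, $|\beta|\le3/4$ and*

$$\theta\equiv x^tz+\|s\|_1+\|p\|_1\le h^2/10.$$

*Then $\|v\|_\infty\le4/5$, $|\psi-\beta|\le2h$, $\|x\|_\infty\le2$, $\|z\|_\infty\le3$ and $x=\hat x(\beta)+O^*(\theta)$.*

*Proof.* The bound on $\|x\|_\infty$ follows from (6). Suppose first that $\|v\|_\infty\le1$, and take an odd $q$ with $\psi\in I_q$. The definition of $\zeta$ gives

$$\hat x(qh)^t\zeta(v)=P(v)-P(T(\psi)),$$

$$x^t(\zeta(v)-\hat z(\beta))\ge P(v)-P(T(\beta))-\beta(\psi-\beta)-2\|s\|_1 .$$

By Lemma 1(i), $P(T(\psi))-P(T(\beta))\ge(\psi^2-\beta^2-h^2)/2$. Substituting $\zeta(v)=z-p$, we obtain

$$(13)\qquad h\sum_{a\in B_q}z_a+\frac{(\psi-\beta)^2}2\le\frac{h^2}2+x^t(z-\hat z(\beta))+2\|s\|_1+3\|p\|_1\le\frac{4h^2}5 .$$

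Hence $|\psi-\beta|\le2h$, and (12) gives $\|v-T(\psi)\|_\infty\le h$. Therefore $\|v\|_\infty\le4/5$.

To remove the supposition, keep $x$ fixed and move linearly from $(T(\beta),\hat z(\beta))$ to $(v,z)$. The terms $x^t(z-\hat z(\beta))$ and $p$ are then multiplied by a number in $[0,1]$, so (13) remains valid as long as $\|v\|_\infty\le1$. By continuity this norm never exceeds $4/5$. The bound on $z$ follows.

Finally, take an even $q$ with $\beta\in I_q$, and put $z^\circ=\hat z(qh)$. Since $H(x-\hat x(\beta))=(0,s)$, we have $(x-\hat x(\beta))^t(z-z^\circ)=O^*(\theta)$. Together with $\hat x(\beta)^tz^\circ=0$, this gives $x^tz^\circ=O^*(\theta)$. By Lemma 1(iii), the components of $x$ outside $B_q$ are $O^*(\theta)$. The bound on the inverse basis matrix then gives the last assertion. □

**Lemma 3** *Let $2\le R\le2^d$ and $1/R\le\bar\mu\le R$, and put $\bar\beta=-\bar\mu/(2+2\bar\mu)$. Suppose that $x,z>0$ and $\|r(w,\bar\mu)\|\le R\bar\mu$. Then $x^tz$, $s$ and $p$ are $O^*(\varepsilon)$, and*

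$$\beta=\beta^\circ+O^*(\sqrt\varepsilon)$$

*for a number $\beta^\circ$ with $|\beta^\circ-\bar\beta|\le h$. If $\bar\mu=1$, we can take $\beta^\circ=-1/4$. If $r(w,1)=0$, then $\|s\|_1\le n\varepsilon$ and $(\beta+1/4)^2\le(n+1)\varepsilon$.*

*Proof.* The segments $\{qh\}\times I_q$ for odd $q$ and $I_q\times\{qh\}$ for even $q$ form a connected staircase in the $(\beta,\psi)$ plane. On it, $\hat x(\beta)^t\hat z(\psi)=0$ and $|\beta-\psi|\le h$. Between $(-1/2,-1/2)$ and $(0,0)$ it contains a point with $\beta^\circ+\bar\mu(\psi^\circ+1/2)=0$. This point satisfies $|\beta^\circ-\bar\beta|\le h$, and it is $(-1/4,-1/4)$ if $\bar\mu=1$. Let $x^\circ=\hat x(\beta^\circ)$, $v^\circ=T(\psi^\circ)$ and $z^\circ=\hat z(\psi^\circ)$.

Put $f_0=\beta+\bar\mu(\psi+1/2)$ and $f=s+\bar\mu\varepsilon\tilde v$. By hypothesis, $f_0=O^*(\sqrt\varepsilon)$, while $f$, $p$ and $x^tz$ are $O^*(\varepsilon)$. Expanding $x^tz\ge(x-x^\circ)^t(z-z^\circ)$ yields

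$$(14)\qquad x^tz\ge\bar\mu(\psi-\psi^\circ)^2-f_0(\psi-\psi^\circ)+(\bar\mu\varepsilon\tilde v-f)^t(\tilde v-\tilde v^\circ)+p^t(x-x^\circ).$$

Let $M^2=(\psi-\psi^\circ)^2/\varepsilon+\|\tilde v\|^2$. By (6) and (14), $M^2=O^*(1+M)$. Thus $M=O^*(1)$, which proves the estimates for $s$ and $\beta$.

If $r(w,1)=0$, then (14) and $\|\tilde v^\circ\|\le1$ give

$$(\psi+1/4)^2/\varepsilon+\|\tilde v\|^2-\|\tilde v\|\le n.$$

Here $\beta+1/4=-(\psi+1/4)$, and $\|s\|_1=\varepsilon\|\tilde v\|_1\le\varepsilon\sqrt d(1+\sqrt n)\le n\varepsilon$. □

These lemmas already give a lower bound for methods that control the complementarity gap.

**Theorem 1** *Let $\Gamma\ge n$ and $\tau\ge6\cdot2^d\sqrt\Gamma$. Apply Algorithm N to LP$(d,\tau)$, starting from the solution of $r(w_0,1)=0$, with $G_k=0$, $\lambda_k=0$ and $1\ge\delta_0\ge\delta_1\ge\cdots$. Suppose that $x_k^tz_k\le\Gamma$ and $n\mu_k\le\Gamma$ for all $k$. Then*

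$$\|Ax_k-b\|\ge\tau/5\qquad\text{for all }k\le2^d/100 .$$

*Proof.* By (9), $p=0$ throughout. We show by induction that $\|s_k\|_1\le n\varepsilon$ and $|\beta_k+1/4|\le(4k+1)h$. Lemma 3 gives the case $k=0$.

Consider step $k$. By (11), both $x^tz(\alpha)$ and $x(\alpha)^tz$ are at most $2\Gamma\varepsilon$. Also $3\Gamma\varepsilon\le h^2/10$. Lemma 2, applied to $(x,v,z)$ and to $(x,v^+,z^+)$, gives $|\psi-\beta|\le2h$ and $\|v\|_\infty,\|v^+\|_\infty\le1$. Equation (8) reads

$$s_{k+1}+\delta_k\varepsilon\tilde v_{k+1}=(1-\alpha_k)(s_k+\delta_k\varepsilon\tilde v_k).$$

Since $s_0+\varepsilon\tilde v_0=0$ and the shifts do not increase, the left side has $l_1$ norm at most $d\varepsilon(1-\delta_k)$. Hence $\|s_{k+1}\|_1\le d\varepsilon$.

Lemma 2 now applies to $(x(\alpha),v,z)$ as long as $|\beta(\alpha)|\le3/4$, and gives $|\beta(\alpha)-\psi|\le2h$. By continuity this holds along the whole step, so $|\beta_{k+1}-\beta_k|\le4h$. This completes the induction. Finally, $\|Ax_k-b\|\ge\tau|\beta_k|\ge\tau/5$. □

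## 3 Exponential lower bound

A general line search method does not enforce the bound on $x_k^tz_k$ assumed in Theorem 1. We now remove that assumption. The following conditions involve a constant $R\ge2$, a number $\bar\mu\in[1/R,R]$, and $\mu'=(1-1/R)\bar\mu$.

**Assumption E**

(E1) $\|r(w_0,\bar\mu)\|\le R\bar\mu$, and either $\bar\mu=1$ or $X_0z_0\ge(\bar\mu/R)e$.

(E2) $\bar\mu\ge\mu_0\ge\mu_1\ge\cdots$, and $0\le\delta_k\le\mu'$.

(E3) $x_{k+1}\ge x_k/R$ and $z_{k+1}\ge z_k/R$.

(E4) $\|G_k\|\le R$, and $\lambda_k$ lies in the convex hull of $0,y_0,\dots,y_k$. □

Condition (E3) is the fraction-to-the-boundary rule with fraction $1-1/R$.

Until the end of the proof of Theorem 2, we suppose that Assumption E holds, that $2^d\ge160R^2$, and that $\tau\ge R^{Cd}$. Put

$$\kappa=\frac{\log(3/2)}{\log R}\in(0,1),\qquad\eta=\varepsilon^{\kappa/4},\qquad\sigma=\frac1{4R}.$$

Then $\varepsilon\le\eta^4$ and $\eta\le(2/3)^{Cd/2}$. Only finitely many constants are hidden in the symbols $O^*$ and $\Omega^*$ below, and none depends on $C$ or $k$. We choose the absolute constant $C$ last, so that $\eta$ is smaller than each of the finitely many numbers $2^{-c_0d}$ that the argument requires. In particular, $\nu_k\le R\varepsilon\le\eta$.

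### 3.1 One Newton step

Call an iterate *regular* if

$$\max_ax_az_a\le\eta,\qquad\|s\|_1+\|p\|_1\le\eta,\qquad|\beta|\le\tfrac23,\qquad\|\tilde\lambda\|_\infty\le1,\qquad\frac1{10R^2}\le\rho\le2R .$$

**Lemma 4** *Consider a regular iterate. Let $q$ be even, let $\hat x'$ be the slope of $\hat x$ on $I_q$, and suppose that $z_a=\Omega^*(1)$ for all $a\notin B_q$.*

*(i) If $x_a=\Omega^*(1)$ for all $a\in B_q$, then $\Delta x=\rho\hat x'+O^*(\eta)$ and $\Delta z=O^*(\eta)$.*

*(ii) If $x_a=\Omega^*(1)$ for all $a\in B_q$ except possibly one index $a_0\in B_q$, then*

$$\Delta x=\rho\hat x'+O^*(\eta)+\Delta z_{a_0}D_x,\qquad\Delta z=O^*(\eta)+\Delta z_{a_0}D_z,$$

*where $(D_x)_{a_0}\ge0$. The vector $D_z$ is within $O^*(\eta)$ of the vector in the range of $H^t$ that equals $1$ at $a_0$ and $0$ on the rest of $B_q$.*

*Proof.* Divide (10) by $x_a$ for $a\in B_q$, and by $z_a$ for $a\notin B_q$. In case (ii), replace the equation of $a_0$ by one that prescribes $\Delta z_{a_0}$. The matrix of the resulting system (7)–(10) differs by $O^*(\eta)$ from the matrix of the map

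$$(\Delta x,\Delta v,\Delta z)\mapsto\Big(H\Delta x+(\delta\Delta\psi,0),\ \ H^t\Delta v+\Delta z,\ \ (\Delta z_a)_{a\in B_q},\ \ (\Delta x_a)_{a\notin B_q}\Big).$$

This map is inverted by solving for $\Delta v$, $\Delta z$ and $\Delta x$ in that order. By Lemma 1(iii), its inverse is $O^*(1)$. Hence the actual matrix is invertible too, and the two inverses differ by $O^*(\eta)$. Apart from $\rho$ and the prescribed $\Delta z_{a_0}$, the right-hand sides are $O^*(\eta)$. This proves the expansions, with $(D_x,D_v,D_z)$ the solution for $\Delta z_{a_0}=1$ and all other right-hand sides zero.

For the sign, the homogeneous forms of (7)–(9) give

$$D_x^tD_z=\delta D_v^t\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)D_v+\varepsilon D_x^tGD_x\ge0 .$$

The homogeneous form of (10) gives $(D_x)_a(D_z)_a\le0$ for $a\ne a_0$. Since $(D_z)_{a_0}=1$, we conclude that $(D_x)_{a_0}\ge0$. □

The next lemma concerns one complementary pair. Its product can jump only if both members are very small. The quantity $\Phi$ excludes this situation: under (E3), one member cannot decrease by a large factor unless the other grows by a fixed power of that factor.

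**Lemma 5** *Let $(u,U)$ be $(x_a,z_a)$ or $(z_a,x_a)$, and suppose that $u,U,u^+,U^+\le3$. Put*

$$\Phi=\frac{u(U+\varepsilon)^\kappa}{\nu}.$$

*(i) If $uU\le\eta$, and either $U\ge\sqrt\varepsilon$ or $\Phi\ge h^4$, then $u^+U^+\le\eta$.*

*(ii) We have $\Phi^+\ge\min\{\Phi,h/R^3\}$ in each of the following cases:*

*(a) $u\ge h$;*

*(b) $\Delta U>0$ implies $\Delta u\ge0$;*

*(c) $U\ge h$ and $\Delta U\le1$.*

*(iii) If $\Delta U\le3R$, then $u^+/\nu^+\ge\min\{u/\nu+\alpha_k/6,\ 1/(10R^2)\}$.*

*Proof.* (i) If $\Delta u\Delta U\le0$, then $u^+U^+\le(1-\alpha_k)uU+\alpha_k\nu\le\eta$. If both increments are negative, the product decreases.

If both are positive, (10) gives $uU<\nu$, and (11) gives $Uu^++uU^+\le2\nu$. Hence $u^+U^+\le6\nu/\max\{u,U\}$. If $U\ge\sqrt\varepsilon$, this is at most $6R\sqrt\varepsilon\le\eta$. Otherwise it is at most $6(2\sqrt\varepsilon)^\kappa/\Phi\le12\eta^2/h^4\le\eta$.

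(ii) By (E2) and (E3), we always have $\Phi^+\ge\Phi/R^2$. It therefore suffices to show that $\Phi\ge h/R$ or $\Phi^+\ge\Phi$. In case (a), $\Phi\ge h\varepsilon/\nu\ge h/R$. If $uU\ge\nu/2$, then $\Phi\ge U^{\kappa-1}/2\ge1/6$. So assume that (b) or (c) holds and that $uU<\nu/2$.

If $\Delta U\le0$, put $g=-\alpha_k\Delta U/U$, which lies in $[0,1-1/R]$. By (10), $\alpha_k\Delta u/u\ge g$. Consequently

$$\Phi^+/\Phi\ge(1+g)(1-g)^\kappa\ge1 .$$

The last inequality holds because the logarithm of the middle expression is concave in $g$ and, by the choice of $\kappa$, nonnegative at both ends of the interval.

If $\Delta U>0$ and $\Delta u\ge0$, then clearly $\Phi^+\ge\Phi$. If $\Delta U>0>\Delta u$, then (c) must hold. Equation (10) gives $u\ge u\Delta U\ge\nu/2$, so $\Phi\ge h/2$.

(iii) We have $U\Delta u=\nu-u(U+\Delta U)$ and $U+\Delta U\le5R$. Thus $\Delta u\ge\nu/6$ if $u\le\nu/(10R)$. Otherwise (E3) gives $u^+\ge\nu/(10R^2)$. Now use $\nu^+\le\nu$. □

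### 3.2 The number of Newton steps

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $R\ge2$, $2^d\ge160R^2$ and $\tau\ge R^{Cd}$. Apply Algorithm N to LP$(d,\tau)$ under Assumption E. Then, for every $k\le2^d/(20R^2)$,*

$$(15)\qquad \|Ax_k-b+\delta y_k\|\ge\frac{\tau}{10R^2}\qquad\text{for all }\delta\in[0,\mu'] .$$

*In particular, none of these iterates satisfies $\|r(w_k,\mu)\|\le R\mu$ for any $\mu\in(0,\mu']$.*

*Proof.* We assign an odd integer $q=q_k$ to each iterate, and write $\beta=(q+\xi)h$. Let $i$ and $j$ be the leaving and entering indices of $q$. There are two phases.

- The *pivot phase* of $q$: $-1\le\xi<1/2$, and $\Phi\ge h^4$ both for $(u,U)=(z_i,x_i)$ and for $(u,U)=(x_j,z_j)$.
- The *vertex phase* of $q$: $1/2\le\xi\le2-\sigma$.

We prove the following statements by induction on $k\le2^d/(20R^2)$. Every product $x_az_a$ is at most $\eta$. Each step increases $\|s\|_1+\|p\|_1$ by at most $4nR\varepsilon$. Every iterate is in one of the two phases, and each step does one of three things:

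- it stays in the same phase;
- it passes from the pivot phase of $q$ to the vertex phase of $q$, arriving with $\xi\le2-2\sigma$;
- it passes from the vertex phase of $q$ to the pivot phase of $q+2$, arriving with $\xi>-1/2$.

(1) *The starting point.* By Lemma 3, the products and the residuals $s,p$ are $O^*(\varepsilon)$, and $|\beta_0-\bar\beta|\le2h$. Choose $q_0$ so that $-1/2<\xi\le3/2$. If $\xi\ge1/2$, we start in a vertex phase with $\xi\le2-2\sigma$. This is the case when $\bar\mu=1$, since then $\xi=1+O^*(\sqrt\varepsilon)$. Otherwise (E1) and (E2) give $uU\ge\nu_0/R$ for every pair. Then $\Phi\ge1/(3R)\ge h^4$, and we start in a pivot phase with $\xi>-1/2$.

(2) *Regularity and (15).* Assume the statements up to iterate $k$. Then $q_0\le q_k\le q_0+k+1$, which bounds $\beta_k$. The residuals are $O^*(\varepsilon)$, since $k\le2^d$. Lemma 2 therefore applies, and we get

$$\bar\beta-7h\le\beta_k,\ \psi_k\le\bar\beta+(k+8)h\le\bar\beta+\frac1{10R^2}.$$

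Put $\beta'=-\mu'/(2+2\mu')$. We have $\bar\beta+1/2\ge1/(3R)\ge7h$ and

$$\beta'-\bar\beta\ge\frac{\bar\mu}{2R(1+\bar\mu)^2}\ge\frac1{2(1+R)^2}\ge\frac1{5R^2}.$$

Hence $\beta_k$ and $\psi_k$ lie in $[-1/2,\ \beta'-1/(10R^2)]$. Since $\beta'+\mu'(\beta'+1/2)=0$, it follows that

$$-\beta_k-\delta(\psi_k+\tfrac12)\ge\frac1{10R^2}\qquad\text{for }0\le\delta\le\mu' .$$

This proves (15) at iterate $k$. The same bounds hold at the earlier iterates, so (E4) gives $0\le\lambda^{(0)}/\tau\le1/2$ and $\|\tilde\lambda\|_\infty\le1$. Thus iterate $k$ is regular.

(3) *Residuals along the step.* By (11), $x^tz(\alpha)$ and $x(\alpha)^tz$ are at most $2n\eta$. Equations (8) and (9) give

$$s(\alpha)=(1-\alpha)s-\delta\varepsilon(\tilde v(\alpha)-\tilde v)-\alpha\delta\varepsilon(\tilde v-\tilde\lambda),$$

$$p(\alpha)=(1-\alpha)p+\varepsilon G(x(\alpha)-x).$$

As long as $\|v(\alpha)\|_\infty\le1$, we obtain in turn

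$$\|s(\alpha)\|_1\le\|s\|_1+2nR\varepsilon,\qquad\|x(\alpha)\|_\infty\le2,\qquad\|p(\alpha)\|_1\le\|p\|_1+2nR\varepsilon .$$

Lemma 2, applied to $(x,v(\alpha),z(\alpha))$, then gives $\|v(\alpha)\|_\infty\le4/5$. By continuity these bounds hold for all $\alpha\le\alpha_k$. This proves the statement on the residuals, and shows that all components of $x^+$ and $z^+$ are at most $3$.

Next apply Lemma 2 to $(x(\alpha),v,z)$. As long as $|\xi(\alpha)|\le2$, Lemma 1(iv) gives

$$\min_{a\in B_q}x_a(\alpha)=\tfrac h2(2-|\xi(\alpha)|)+O^*(\eta).$$

By (E3), $x(\alpha)\ge x/R$. Hence $|\xi(\alpha)|$ never reaches $2$, and

$$(16)\qquad 2-|\xi^+|\ge(2-|\xi|)/R-O^*(\eta)>0,$$

where $\xi^+$ is measured with the same $q$.

(4) *The new products.* In both phases $|\xi|\le2-\sigma$. By Lemmas 1(iv) and 2, every $a\in B_q$ has $x_a\ge\sigma h/3$, and hence $z_a=O^*(\eta)$. Now (12) gives

$$(17)\qquad z_i=2(\psi-(q-1)h)+O^*(\eta),\qquad z_i+z_j=4h+O^*(\eta).$$

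Since $z_i,z_j>0$, the number $\psi$ is within $O^*(\eta)$ of $I_q$. It follows from (12) and Lemma 1(iii) that $z_a\ge3h$ for $a\notin B_q\cup\{i,j\}$. In the vertex phase we also have $x_j\ge h/5$, so that $z_j=O^*(\eta)$ and $z_i\ge3h$.

Thus every pair has a member at least $\sigma h/3\ge\sqrt\varepsilon$, except possibly the pairs $i$ and $j$ in the pivot phase. Those two pairs have $\Phi\ge h^4$. By Lemma 5(i), all products at the next iterate are at most $\eta$.

(5) *A step from the vertex phase.* Apply Lemma 4(i) with the basis $B_{q+1}$. Since $\|\hat x'\|_\infty\le1$, we get $0<\Delta\beta\le3R$ and $\|\Delta x\|_\infty,\|\Delta z\|_\infty\le3R$. By (16), either the step stays in the phase or $2-\sigma<\xi^+<2$.

In the second case, $\beta$ has increased by at least $\sigma h$ since the phase began. The step sizes used in this phase therefore sum to at least $h/(12R^2)$. Take $(u,U)=(z_a,x_a)$ for $a\in B_{q+1}$, and $(u,U)=(x_a,z_a)$ for the other indices. Lemma 5(iii), applied at every step of the phase, gives $u^+/\nu^+\ge h/(72R^2)$. Part (4) and (E3) give $U^+\ge h/(12R^2)$. Hence

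$$\Phi^+\ge\frac{h^2}{864R^4}\ge h^4$$

for all these pairs. The leaving index of $q+2$ belongs to $B_{q+1}$, and its entering index does not. So the next iterate is in the pivot phase of $q+2$, with $\xi\in(-\sigma,0)$.

(6) *A step from the pivot phase.* We first check that Lemma 5(ii) applies to both pairs.

Suppose that $z_i\ge h$. Then the pair $(z_i,x_i)$ is in case (a). Lemma 4(ii), with the basis $B_{q+1}$ and $a_0=j$, gives

$$\Delta x_j=\rho/2+O^*(\eta)+(D_x)_j\Delta z_j,\qquad(D_x)_j\ge0 .$$

So $\Delta z_j>0$ implies $\Delta x_j>0$, and $(x_j,z_j)$ is in case (b).

Suppose that $z_i<h$. Then $z_j\ge2h$ by (17). Lemma 4(ii), with the basis $B_{q-1}$ and $a_0=i$, gives

$$\Delta x_i=-\rho/2+O^*(\eta)+(D_x)_i\Delta z_i,\qquad(D_x)_i\ge0,$$

$$\Delta z_j=O^*(\eta)-(1+O^*(\eta))\Delta z_i .$$

So $\Delta x_i>0$ implies $\Delta z_i>0$, and $(z_i,x_i)$ is in case (b). If $\Delta z_i<0$, then $\Delta x_i<0$, and (10) gives $\Delta z_i\ge-z_i>-h$. Hence $\Delta z_j\le1$ whatever the sign of $\Delta z_i$, and $(x_j,z_j)$ is in case (c).

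Since $h/R^3\ge h^4$, both pairs keep $\Phi\ge h^4$.

It remains to locate $\xi^+$. By (16), $|\xi^+|\le2-2\sigma$, so (17) also holds at the next iterate. If $\xi^+\ge1/2$, the step enters the vertex phase as required. If $\xi^+\le-1/2$, then $x_i^+\ge h/5$ and $z_i^+=O^*(\eta)$. In that case (17) gives $\psi^+-\psi\le O^*(\eta)$, and (7) gives

$$\beta^+-\beta=\alpha_k\rho-\delta(\psi^+-\psi)\ge-O^*(\eta).$$

Thus $\xi^+\ge\min\{\xi,-1/2\}-O^*(\eta)$ at every step of a pivot phase. The phase began with $\xi>-1/2$ and has lasted at most $2^d$ steps, so $\xi^+\ge-1$.

This completes the induction. The last assertion of the theorem follows from (15) and $\tau>10R^4$. □

In the next corollary, Algorithm IP of [18] has outer parameters $\mu^{(0)},\mu^{(1)},\dots$ with $\mu^{(l+1)}\le\theta_1\mu^{(l)}$. Each call of Algorithm LS starts from the preceding outer iterate. We fix $\theta_1<1$, the constant $M_c$, the boundary fraction $\gamma<1$, and a bound on the positive semidefinite matrices $G_k$. The merit function is arbitrary.

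**Corollary 1** *In each of the following cases there are linear programs with $2d$ variables and $O(d^2)$ bits that have the stated property.*

*(i) Let $\mu^{(0)}$ be a fixed positive rational number. Whichever point satisfying (3) the first outer iteration returns, the second one takes $\Omega(2^d)$ Newton steps.*

*(ii) Let $M_c<1$, and let $\mu^{(l+1)}\ge\theta_2\mu^{(l)}$ for a fixed $\theta_2>0$. For every $\mu^{(0)}\ge1$, even one chosen from the data, some outer iteration takes $\Omega(2^d)$ Newton steps.*

*(iii) Run Algorithm N from $x_0=z_0=e$, $y_0=0$, with $\delta_k=0$, $G_k=0$ and $1\ge\mu_0\ge\mu_1\ge\cdots$, under (E3) for a fixed $R$. Then it takes $\Omega(2^d)$ steps to reach $\|Ax_k-b\|\le1$.*

*Proof.* Choose $R$ large in terms of the fixed constants, and let $\tau$ be the least power of two not smaller than $R^{Cd}$.

(i) Multiply the objective and the equality constraints of (5) by $\mu^{(0)}$. This multiplies $z$, $\mu$, $r$ and $G$ by $\mu^{(0)}$, and leaves $x$ and $y$ unchanged. So we may assume that $\mu^{(0)}=1$, and Theorem 2 applies with $\bar\mu=1$.

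(ii) Let $\bar\mu$ be the last outer parameter that is at least $1$. Then $\bar\mu<1/\theta_2$, and (3) gives $Xz\ge(1-M_c)\bar\mu e$. Theorem 2 applies to the next outer iteration.

(iii) The solution of $r(w,1)=0$ has $1/(3\tau^2)\le x_a\le2$ and $\|y\|=O(\tau)$, by Lemmas 2 and 3. Round $x$ and $y$ to multiples of $\tau^{-10}$, call the results $\bar x$ and $\bar y$, and put $\bar z=\bar X^{-1}e$. This point satisfies (E1) with $\bar\mu=1$. Replace $A$ by $A\bar X$ and $c$ by $\bar X(c-A^t\bar y)$. The point becomes $(e,0,e)$, and the iterates for $\delta_k=0$, $G_k=0$ are transformed accordingly. Apply (15) with $\delta=0$. □

## 4 Upper bounds

We return to problem (1) in its original variables. We assume that it has a KKT point $(x^*,y^*,z^*)$, and put $Y=\|y^*\|$. No rank condition or strictly feasible point is needed. For $\mu,\delta>0$, define

$$\mathcal N(\mu,\delta)=\{w\mid x,z>0,\ \nabla_xL(w)=0,\ Ax-b+\delta y=0,\ \|Xz-\mu e\|\le\mu/4\}.$$

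Every point of $\mathcal N(\mu,\mu)$ satisfies (3) with $M_c=1/4$.

**Lemma 6** *Let $w\in\mathcal N(\mu,\delta)$. Then $\|y\|\le Y+\sqrt{5n\mu/(4\delta)}$. Suppose that*

$$|\mu^+-\mu|\le\frac{\mu}{8\sqrt n},\qquad\delta^+>0,\qquad(\delta^+-\delta)^2\|y\|^2\le\frac{\delta^+\mu}{40}.$$

*Then the unit step of Algorithm N with parameters $\mu^+$, $\delta^+$, $G=Q$ and $\lambda=0$ gives a point $w^+\in\mathcal N(\mu^+,\delta^+)$, with $x^+\ge x/3$ and $z^+\ge z/3$.*

*Proof.* The first assertion follows from

$$\delta y^t(y-y^*)\le(x-x^*)^t(z-z^*)\le x^tz\le5n\mu/4 .$$

The direction satisfies $\Delta z=Q\Delta x-A^t\Delta y$ and $A\Delta x+\delta^+\Delta y=(\delta-\delta^+)y$. Hence

$$\Delta x^t\Delta z\ge\delta^+\|\Delta y\|^2-(\delta-\delta^+)y^t\Delta y\ge-\mu/160 .$$

With $D=(XZ^{-1})^{1/2}$, we obtain

$$\|D^{-1}\Delta x\|^2+\|D\Delta z\|^2=\|(XZ)^{-1/2}(\mu^+e-Xz)\|^2-2\Delta x^t\Delta z\le\frac{3\mu}{16}+\frac\mu{80}=\frac\mu5 .$$

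Since $x_az_a\ge3\mu/4$, both $|\Delta x_a|/x_a$ and $|\Delta z_a|/z_a$ are at most $\sqrt{4/15}<2/3$. The two linear equations hold at $w^+$, and

$$\|X^+z^+-\mu^+e\|=\|\Delta X\Delta z\|\le\mu/10\le\mu^+/4 .\qquad □$$

**Theorem 3** *Let $w_0\in\mathcal N(\bar\mu,\bar\mu)$ and $0<\mu_*\le\bar\mu/2$. Without knowledge of $Y$, Algorithm N can reach $\mathcal N(\mu_*,\mu_*)$ by unit steps that satisfy (E3) with $R=3$, in either of the following ways.*

*(i) With decreasing $\delta_k=\mu_k$ and with $x_k^tz_k\le5n\bar\mu/4$, in $O\big((\sqrt n+Y)\log(\bar\mu/\mu_*)\big)$ steps.*

*(ii) With a barrier parameter that is first raised and then lowered, in $O\big(\sqrt n\,\log((2+Y)\bar\mu/\mu_*)\big)$ steps.*

*Proof.* (i) Take

$$\delta^+=\mu^+=\max\Big\{\mu_*,\ \Big(1-\frac1{8(\sqrt n+\|y\|)}\Big)\mu\Big\}.$$

Lemma 6 applies to every step, and gives $\|y\|\le Y+\sqrt{5n/4}$.

(ii) While $\delta>\mu_*$, use the following rule. If $\delta\|y\|^2>5n\mu$, multiply $\mu$ by $1+1/(8\sqrt n)$. Otherwise replace $\delta$ by $\max\{\mu_*,(1-1/(16\sqrt n))\delta\}$. When $\delta=\mu_*$, lower $\mu$ to $\mu_*$ by factors $1-1/(8\sqrt n)$, truncating the last one. Each of these changes satisfies the hypotheses of Lemma 6.

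If $\mu$ is raised, Lemma 6 gives $\|y\|\le Y+\|y\|/2$. Then $\mu<4\delta Y^2/(5n)\le\bar\mu Y^2$. Hence $\mu$ never exceeds $2\bar\mu\max\{1,Y^2\}$, and the count follows. □

## 5 Comparison of the lower and upper bounds

Take $\Gamma=2n$ and $\tau=6\cdot2^d\lceil\sqrt\Gamma\,\rceil$ in Theorem 1. Then $Y=\Theta(\tau)$ and $n=O(\log Y)$, and reducing the infeasibility below $\tau/5$ requires $\Omega(Y/\sqrt{\log Y})$ steps. The method of Theorem 3(i) satisfies the hypotheses of Theorem 1 and achieves this reduction in $O(Y)$ steps. Its dependence on $Y$ is therefore optimal in that class, up to the factor $\sqrt{\log Y}$.

From the same point, the method of Theorem 3(ii) takes $O(\sqrt n\log Y)$ steps. For rational data, some optimal multiplier has $\log(2+Y)$ polynomial in the input length. So allowing the barrier parameter to rise restores a polynomial step count from a centered point.

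The large coefficients in (5) are not essential. Let $\tau^2=1+4+\dots+4^L$. Introduce free variables $\chi_1,\dots,\chi_L$, as the format of [18] permits, and minimize $\hat c^tx+\beta(x)/2$ subject to $s(x)=0$, $x\ge0$ and

$$\beta(x)-2\chi_1=0,\qquad\chi_1-2\chi_2=0,\quad\dots,\quad\chi_{L-1}-2\chi_L=0,\qquad\chi_L=0 .$$

All matrix entries are $0$, $\pm1$ or $-2$, and all other data lie in $[-1,1]$.

Start from the SBKKT point for the parameter $\varepsilon$, and use $G_k=0$, barrier parameters $\varepsilon\mu_k$ and shifts $\varepsilon\delta_k$. The dual equations for $\chi$ then hold at every iterate. Thus the multipliers of the displayed constraints are $2^l(\psi+1/2)$, $l=0,\dots,L$. Adding their Newton equations with weights $2^l$ gives (7), and (8)–(10) hold as they stand. The proofs of Theorems 1 and 2 therefore apply with $\bar\mu=1$, and the infeasibility is at least $|\beta|/\tau$. For fixed $R$, Theorem 2 needs only $L=O(d)$, so the step count is again exponential in the number of variables.

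Theorem 2 does not cover separate primal and dual step sizes, corrector steps, restoration phases, or adaptive rules that can increase $\mu$. We therefore make no claim about codes that use these devices. Theorem 3(ii) gives one nonmonotone rule that is polynomial from a centered point. We do not know whether the adaptive rules used in practice are.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. on Applied Algebra and Geometry*, 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, in *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022, pp. 515–528.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research*, 26 (2001), pp. 193–205.

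[4] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Mathematical Programming*, 113 (2008), pp. 1–14.

[5] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, SIAM, Philadelphia, 1990.

[6] A. Forsgren and P. E. Gill, Primal-dual interior methods for nonconvex nonlinear programming, *SIAM J. on Optimization*, 8 (1998), pp. 1132–1152.

[7] M. P. Friedlander and D. Orban, A primal-dual regularized interior-point method for convex quadratic programs, *Mathematical Programming Computation*, 4 (2012), pp. 71–107.

[8] F. Hamad and O. Hinder, *An adaptive interior-point method with backtracking line search for convex constrained optimization*, arXiv:2607.12318, 2026.

[9] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Mathematical Programming*, 44 (1989), pp. 1–26.

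[10] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, in *Proceedings of the 29th International Conference on Machine Learning*, 2012.

[11] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Mathematics of Operations Research*, 14 (1989), pp. 97–146.

[12] S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, *Mathematical Programming*, 67 (1994), pp. 109–119.

[13] S. Mizuno, M. J. Todd and Y. Ye, A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming, *Mathematics of Operations Research*, 20 (1995), pp. 135–162.

[14] K. G. Murty, Computational complexity of parametric linear programming, *Mathematical Programming*, 19 (1980), pp. 213–219.

[15] S. Pougkakiotis and J. Gondzio, An interior point-proximal method of multipliers for convex quadratic programming, *Computational Optimization and Applications*, 78 (2021), pp. 307–351.

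[16] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research*, 62 (1996), pp. 233–252.

[17] A. Wächter and L. T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, *Mathematical Programming*, 88 (2000), pp. 565–574.

[18] H. Yamashita and H. Yabe, *An interior point method with a primal-dual $l_2$ barrier penalty function for nonlinear optimization*, Technical Report, March 1999.

[19] D. Yarotsky, Error bounds for approximations with deep ReLU networks, *Neural Networks*, 94 (2017), pp. 103–114.

[20] Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, *SIAM J. on Optimization*, 4 (1994), pp. 208–227.
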